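# Learning the Best When a Feasible Arm Exists: A Time–Sample Trade-Off

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns fixed-confidence constrained linear best arm identification with covariate selection and Gaussian noise, as formulated by Hu, Zhou and Hu (2026). Their model promises that every covariate has a feasible arm. We show that this promise carries information, and we determine the computational price of using it.

First, their stated lower bound fails under the promise: the true characteristic time $\mathcal H^*$ can be smaller by an arbitrary factor. Second, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, every polynomial-time algorithm still pays almost their full bound on some two-arm instances. On these instances the bound exceeds any given power of the dimension $D$, although $D+1$ expected samples suffice without a time limit.

Third, suppose the promise holds with a known slack $\gamma$. For $K$ arms and any integer $k\ge1$, we give an algorithm that runs in time $K^k\cdot\mathrm{poly}$. Its leading sample complexity is arbitrarily close to $(\mathcal H^*+2\rho/(k\gamma^2))\log(1/\delta)$ or smaller, where $\rho$ is the minimax prediction variance. Under the randomized Exponential Time Hypothesis, the second term is optimal in the worst case up to a constant factor, for every fixed $K$ and $\log D\ll k\ll D$.

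## 1. Introduction

Best arm identification (BAI) asks how many noisy experiments are needed to select the best of several alternatives. Hu, Zhou and Hu (2026), henceforth HZH, introduced a version with constraints and covariates. The agent chooses which arm-covariate pairs to sample and must report the best feasible arm for every covariate. HZH state a closed-form lower bound and seek a fast algorithm that approaches it. This paper asks whether a fast algorithm can approach the best possible sample complexity in their model.

The answer turns on the assumption that a feasible arm exists. Suppose each patient type is known to tolerate at least one of two drugs. Showing that one drug is toxic then proves that the other is safe, however close the latter is to the threshold. Because patient types share regression coefficients, one such deduction can trigger others.

Two difficulties follow. First, the promise removes alternative instances, so it changes the sample complexity. Second, it is a conjunction over covariates of disjunctions over arms. Deciding when to stop therefore resembles refuting a Boolean formula.

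Our results are as follows.

- We give the true characteristic time $\mathcal H^*$ and an algorithm that approaches it. The formula $\mathcal H_0$ in Theorem 3.1 of HZH can exceed $\mathcal H^*$ by any factor, so that theorem is false as stated (Sections 3.1 and 3.2).

- In the worst case, $\mathcal H_0$ is nevertheless the limit for polynomial-time algorithms, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. Under the randomized Exponential Time Hypothesis (ETH), the resulting loss is exponential in $D$ (Theorem 3.5).

- With a known slack $\gamma$, time $K^k\cdot\mathrm{poly}$ reduces the leading excess over $\mathcal H^*$ to $2\rho/(k\gamma^2)$ (Theorem 4.2). Under randomized ETH, this is worst-case optimal up to a constant factor for fixed $K$ and $\log D\ll k\ll D$. For $K=2$, the lower bound holds even when each arm has its own regression on the covariate (Theorem 5.1).

Three lines of earlier work are relevant.

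**Best Arm Identification.** Characteristic times and Track-and-Stop were developed by Kaufmann et al. (2016) and Garivier & Kaufmann (2016). Jedra & Proutiere (2020) treat linear models. General structured methods assume an oracle for the closest alternative (Degenne et al., 2019), and Tzeng et al. (2023) attain optimality in polynomial time for combinatorial semi-bandits. Our outer loop follows the explore-then-verify schemes of Karnin (2016) and Chen et al. (2017).

**Constrained Best Arm Identification.** HZH is the closest work. Camilleri et al. (2022) study linear safety constraints without covariates. Gangrade et al. (2024) test whether a feasible action exists, whereas we study the value of knowing that one does. Separate regressions for each arm are the standard model in ranking and selection with covariates (Shen et al., 2021).

**Computation versus Samples.** Trade-offs between time and data are known in estimation (Berthet & Rigollet, 2013; Chandrasekaran & Jordan, 2013). Smooth subexponential trade-offs have been supported by average-case evidence (Ding et al., 2024). Worst-case hardness is known for other interactive problems (Kane et al., 2022; Brukhim et al., 2025; Kosoy & Pathak, 2026). Running times exponential in the inverse squared margin, nearly tight under ETH, arise in proper learning of halfspaces (Diakonikolas et al., 2019). We know of no earlier matching time–sample trade-off for BAI.

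## 2. Problem Formulation

There is a set $\mathcal X$ of $K\ge2$ arms and a set $\mathcal C$ of $M$ covariates. Each pair has a known feature $\phi(x,c)\in\mathbb R^D$, and different arms have different features at each covariate. An instance is $\mu=(\theta,\beta)\in\mathbb R^{2D}$. For each $c$, the agent must solve
$$\max_{x\in\mathcal X}\ \theta^\top\phi(x,c)\qquad\text{s.t.}\qquad \beta^\top\phi(x,c)\le b .$$
The following assumptions are those of HZH.

**Assumption 2.1.** The instance belongs to the set $\mathcal S$ on which every covariate has a unique best feasible arm and no constraint value equals $b$.

**Assumption 2.2.** A sample returns both means of the chosen pair, corrupted by independent Gaussian noises with a known variance that depends only on the pair.

Write $\pi^*(\mu):\mathcal C\to\mathcal X$ for the best policy. The *slack* of $\mu$ is
$$s(\mu)=\min_{c}\max_{x}\ \big(b-\beta^\top\phi(x,c)\big).$$
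It is positive on $\mathcal S$. For $\gamma>0$, let $\mathcal S_\gamma=\{\mu\in\mathcal S:s(\mu)\ge\gamma\}$. This is Slater's condition with a known constant and unknown safe arms.

**Design points.** As in HZH, samples come from $D$ pairs with linearly independent features. We choose coordinates in which a normalized sample of design point $h$ is $(\theta_h,\beta_h)$ plus $\mathcal N(0,I_2)$ noise. The minimax prediction variance is
$$\rho=\min_{\omega}\max_{x,c}\sum_{h=1}^D\frac{\phi_h(x,c)^2}{\omega_h},$$
where $\omega$ ranges over probability vectors and $0/0=0$. If all features have norm at most one and include the unit vectors, then $\rho=D$.

**Learning problem.** An algorithm samples adaptively, stops at a time $\tau$, and outputs a policy.

**Definition 2.3.** An algorithm is $\delta$-PAC on $\mathcal M\subseteq\mathcal S$ if, for every $\mu\in\mathcal M$, it stops and outputs $\pi^*(\mu)$ with probability at least $1-\delta$.

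**Computation.** All inputs, including $\delta$, are rational, with total bit length $n$. An algorithm has *planning cost* $T$ if it uses at most $T\cdot\mathrm{poly}(n,t)$ bit operations while it has drawn at most $t$ samples. Observations are read digit by digit, and the polynomial may also depend on the lengths of their integer parts. *Polynomial time* means $T=1$.

*Randomized ETH* states that, for some $\epsilon_0>0$, no bounded-error algorithm decides 3SAT with $m$ clauses in time $O(2^{\epsilon_0m})$ (Impagliazzo et al., 2001).

**Notation.** Let $L=\log(1/\delta)$, and let $kl$ be the binary relative entropy. The letter $C$ denotes absolute constants. For $N\in\mathbb R_+^D$, put $|N|=\sum_hN_h$ and $\|\mu\|_N^2=\sum_hN_h(\theta_h^2+\beta_h^2)$. For $A\subseteq\mathbb R^{2D}$, define
$$V(\mu,A)=\min\{|N|:\ \|\mu'-\mu\|_N\ge1\ \text{ for all }\mu'\in A\}.$$

## 3. Sample Complexity

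This section identifies the sample complexity without a time limit, and then shows that polynomial time cannot approach it. All proofs are in Appendix A.

### 3.1. Sample Complexity Lower Bound

For a policy $\pi$, let $\mathcal A(\pi)$ be the closure of $\{\mu'\in\mathcal S:\pi^*(\mu')\ne\pi\}$. Let $\mathcal A_0(\pi)$ be the union of the following $KM$ polyhedra, called *pieces*, where $c\in\mathcal C$ and $x\neq\pi(c)$:
$$\{\beta'^\top\phi(\pi(c),c)\ge b\},\qquad \{\beta'^\top\phi(x,c)\le b,\ \ \theta'^\top\phi(x,c)\ge\theta'^\top\phi(\pi(c),c)\}.$$
Define
$$\mathcal H^*(\mu)=2V(\mu,\mathcal A(\pi^*(\mu))),\qquad \mathcal H_0(\mu)=2V(\mu,\mathcal A_0(\pi^*(\mu))).$$
Projecting $\mu$ onto each piece shows that $\mathcal H_0$ is the quantity in equations (5)–(6) of HZH.

**Theorem 3.1.** *Let $\mu\in\mathcal S$ and $\delta<1/2$. Every algorithm that is $\delta$-PAC on $\mathcal S$ satisfies $\mathbb E_\mu[\tau]\ge\mathcal H^*(\mu)\,kl(\delta,1-\delta)$. Moreover,*
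$$\mathcal H^*(\mu)\le\mathcal H_0(\mu)\le\mathcal H^*(\mu)+\frac{2\rho}{s(\mu)^2}.\tag{1}$$

**Example 3.2.** Take one covariate, two arms with features $e_1,e_2$, and $b=0$. Let $\theta=(1,0)$ and $\beta=(-\varepsilon,1)$. The first piece gives $\mathcal H_0\ge2/\varepsilon^2$. Every alternative in $\mathcal S$ must make arm 2 feasible, so sampling only that arm gives $\mathcal H^*\le2$.

With Proposition 3.4 below, this contradicts Theorem 3.1 of HZH. Their proof asserts that instances with no feasible arm do not affect the infimum over alternatives. Their formula is correct when "no feasible arm" is an admissible outcome, and the example does not contradict their upper bounds.

### 3.2. Sample Complexity Upper Bound

Our algorithms differ only in one subroutine. Fix a class $\mathcal M\subseteq\mathcal S$, a reference family $\mathcal R\in\{\mathcal A,\mathcal A_0\}$, and a *surcharge* $N^G\in\mathbb R^D_+$. Given an estimate $\hat\mu$, a policy $\pi$ and a design $N$, a *certifier* does one of two things:

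- It **accepts**. This must imply $\|\mu'-\hat\mu\|_{N+N^G}\ge1$ for every $\mu'\in\mathcal M$ with $\pi^*(\mu')\neq\pi$.
- It **returns** a rational point $\mu'\in\mathcal R(\pi)$ with $\|\mu'-\hat\mu\|_N<1$.

For $\eta\in(0,1/10]$ and $\delta\le1/3$, set
$$p_\ell=\frac{16^{-\ell}}{L},\qquad \xi_\ell=\sqrt{2D}+\sqrt{2\log(1/p_\ell)},\qquad \nu_\ell=\Big(\frac{\sqrt{2L}+\xi_\ell/\eta}{1-3\eta}\Big)^2 .$$

---
**Algorithm 1** Explore, Certify and Verify

For $\ell=1,2,\dots$:

1. Draw $\lceil 8\cdot4^\ell\log(D/p_\ell)\rceil$ fresh samples of each design point. Round each pair of sample means to within distance $2^{-\ell-1}$, obtaining $\hat\mu$. Let $\pi$ be a best policy for $\hat\mu$, using any arm where none is feasible.
2. Try the budgets $U=(1+\eta)^i/\lceil L\rceil$ for $i=0,1,\dots$, as long as $U+|N^G|\le\eta^24^\ell$. For each, search for an accepted design with $|N|\le U$ by the ellipsoid method (Appendix A.2). Keep the first one found. If there is none, start the next epoch.
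3. Put $\bar N=N+N^G$. Draw $\max(1,\lceil\nu_\ell\bar N_h\rceil)$ fresh samples of each point $h$, with mean $\tilde\mu$. Output $\pi$ if $\|\tilde\mu-\hat\mu\|_{\bar N}\le2\eta$, and continue if it exceeds $3\eta$. Either action is allowed in between.

---

Write $\mathrm{Rem}(H)=C\eta^{-3}DH\log(DHL/\eta)$. This grows only like $\log\log(1/\delta)$ as $\delta\to0$.

**Lemma 3.3.** *Algorithm 1 is $\delta$-PAC on $\mathcal M$. In epoch $\ell$ it makes $\mathrm{poly}(n,\ell,1/\eta)$ calls to the certifier. For $\mu\in\mathcal M$,*
$$\mathbb E_\mu[\tau]\le(1+C\eta)\big(2V(\mu,\mathcal R(\pi^*(\mu)))+2|N^G|\big)L+\mathrm{Rem}\big(1+\mathcal H_0(\mu)+2|N^G|\big).$$

**Proposition 3.4.** *Fix $\eta\le1/10$ and let $\delta\le1/3$. Some algorithm with planning cost $K^M$ is $\delta$-PAC on $\mathcal S$ and satisfies*
$$\mathbb E_\mu[\tau]\le(1+C\eta)\mathcal H^*(\mu)L+\mathrm{Rem}(1+\mathcal H_0(\mu))\qquad\text{for all }\mu\in\mathcal S.$$
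*Some polynomial-time algorithm has the same guarantees with $\mathcal H_0$ in place of $\mathcal H^*$.*

### 3.3. A Computational Perspective

The limit $\delta\to0$ hides computation, because a long enough experiment leaves time for exhaustive search. We therefore work at finite confidence.

Call an instance *easy* if $\mathcal H^*\le1$ and some algorithm that is $\delta$-PAC on $\mathcal S$, with unrestricted running time, has $\mathbb E[\tau]\le D+1$ on it.

**Theorem 3.5.** *Fix $\delta\in(0,1/2)$, $\eta\in(0,1)$ and an integer $a\ge1$. Suppose $\mathsf{NP}\not\subseteq\mathsf{BPP}$. For every polynomial-time algorithm that is $\delta$-PAC on $\mathcal S$, and for infinitely many $D$, there is an easy two-arm instance $\mu$ with*
$$\mathcal H_0(\mu)\ge D^a\qquad\text{and}\qquad\mathbb E_\mu[\tau]\ge(1-\eta)\,\mathcal H_0(\mu)\,kl(\delta,1-\delta).$$
*Under randomized ETH, $D^a$ can be replaced by $2^{\epsilon D}$, where $\epsilon>0$ depends on the algorithm.*

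Under these hypotheses, no polynomial-time algorithm for the problem of HZH is within a polynomial factor of the optimal sample complexity.

## 4. Branch-and-Bound Algorithm

A known slack turns this barrier into a gradual exchange. Fix $\gamma>0$ and an integer $k\ge1$. By convex programming, compute a positive rational surcharge with
$$\max_{x,c}\sum_h\frac{\phi_h(x,c)^2}{N^G_h}\le k\gamma^2,\qquad |N^G|\le\frac{(1+\eta)\rho}{k\gamma^2}.\tag{2}$$
The certifier first ignores the promise. It restores the promise one covariate at a time, only where the closest alternative violates it.

---
**Algorithm 2** Branch-and-Bound Certifier

Put the $KM$ pieces of $\mathcal A_0(\pi)$ on a list. While the list is nonempty, remove a polyhedron $P$ and find a minimizer $\mu_P$ of $\|\mu'-\hat\mu\|^2_{N+N^G}$ over $P$.

1. If $P$ is empty or the minimum is at least 1, discard $P$.
2. Otherwise, if $s(\mu_P)>0$, **return** $\mu_P$.
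3. Otherwise, choose a covariate $c$ at which every constraint value under $\mu_P$ is at least $b$. For each $x\in\mathcal X$, add the child $P\cap\{\beta'^\top\phi(x,c)\le b-\gamma\}$ to the list.

If the list becomes empty, **accept**.

---

The surcharge forces every branching step to make progress. The argument is the one behind the relaxation method for linear inequalities (Agmon, 1954; Motzkin & Schoenberg, 1954) and the perceptron bound.

**Lemma 4.1.** *Under (2), Algorithm 2 is a certifier for $\mathcal M=\mathcal S_\gamma$ and $\mathcal R=\mathcal A$. It solves at most $2KM\cdot K^k$ convex quadratic programs, each with at most $M+2$ constraints.*

**Theorem 4.2.** *Fix $\eta\le1/10$ and let $\delta\le1/3$. Algorithm 1 with this certifier is $\delta$-PAC on $\mathcal S_\gamma$ and has planning cost $K^k$. For every $\mu\in\mathcal S_\gamma$,*
$$\mathbb E_\mu[\tau]\le(1+C\eta)\Big(\mathcal H^*(\mu)+\frac{2\rho}{k\gamma^2}\Big)\log\frac1\delta+\mathrm{Rem}\Big(1+\mathcal H^*(\mu)+\frac{\rho}{\gamma^2}\Big).$$

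The exponent in the running time depends on neither $M$ nor $D$. Correctness is guaranteed on $\mathcal S_\gamma$, while $\mathcal H^*$ remains the characteristic time of the larger class $\mathcal S$.

## 5. Optimality of the Trade-Off

The next bound applies to algorithms with the same knowledge of $\gamma$.

Call functions $k(D)\in\mathbb N$, $\gamma(D)$ and $\delta(D)$ *admissible* if they are computable in time polynomial in $D$ and
$$k(D+1)\le2k(D),\qquad \frac{k}{\log D}\to\infty,\qquad \frac kD\to0,\qquad D^{-O(1)}\le\gamma\le1,\qquad\delta\le\frac1{10}.$$

**Theorem 5.1.** *Under randomized ETH there is a constant $c_0>0$ with the following property. Fix $K\ge2$ and admissible $k,\gamma,\delta$. Consider any algorithm that is $\delta$-PAC on $\mathcal S_\gamma$ and has planning cost $K^k$. For infinitely many $D$, there is an easy instance $\mu\in\mathcal S_\gamma$ with $K$ arms, $M\le3D^2$ and $\rho=D$, on which*
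$$\mathbb E_\mu[\tau]\ge c_0\,\frac{\rho}{k\gamma^2}\,\log\frac1\delta .$$
*For $K=2$, one may further require covariates $c\in\mathbb R^{D/2}$ with $\phi(x_1,c)=(c,0)$ and $\phi(x_2,c)=(0,c)$.*

The constant $c_0$ does not depend on $K$. The theorem covers constant $\delta$ as well as $\delta=2^{-D^3}$. In the latter case, the remainder in Theorem 4.2 is negligible on these instances, and the two bounds agree up to a constant factor.

## 6. Conclusion

Knowing that every covariate has a feasible arm can remove almost the whole cost of an experiment. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, polynomial-time algorithms cannot always collect this saving. With a known slack and under randomized ETH, the worst-case excess at high confidence is inversely proportional to the logarithm of the planning cost, over the range of Theorem 5.1.

Our lower bounds use constructed covariates and say nothing about typical data. The sharp constant in the trade-off and the best remainder at moderate confidence remain open.

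## A. Technical Appendices

### A.1. Proof of Theorem 3.1

**Lemma A.1.** *We have $\mathcal A(\pi)\subseteq\mathcal A_0(\pi)$. Every $\mu'\in\mathcal A_0(\pi)$ with $s(\mu')>0$ belongs to $\mathcal A(\pi)$.*

*Proof.* If $\pi$ is wrong at $c$, then either $\pi(c)$ is infeasible or a feasible arm beats it. Since $\mathcal A_0(\pi)$ is closed, the inclusion follows.

Each piece has one inequality in $\beta'$ and at most one in $\theta'$. The latter has a nonzero normal because features are distinct. If the former has a zero normal, then $b\ne0$ because $\mathcal S$ is nonempty, so it holds strictly or never.

Thus each point of a piece is a limit of points that satisfy its inequalities strictly. These points can be chosen off the finitely many hyperplanes on which two arms tie or a constraint value equals $b$. Positive slack is an open condition. So the approximating points eventually lie in $\mathcal S$, and $\pi$ is wrong for them. ∎

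We use Lemma 1 of Kaufmann et al. (2016) in the following form. Suppose an algorithm is $\delta$-PAC on a class containing $\mu$ and $\mu'$, whose best policies differ. Let $N(t)$ be the vector of sample counts. If $p=\mathbb P_\mu(\tau\le t,\text{ output }\pi^*(\mu))\ge\delta$, then
$$\tfrac12\|\mu'-\mu\|^2_{\mathbb E_\mu N(\tau\wedge t)}\ge kl(p,\delta).\tag{3}$$

Assume $\mathbb E_\mu\tau<\infty$ and let $t\to\infty$. Then $\mathbb E_\mu N(\tau)/(2kl(\delta,1-\delta))$ is feasible for $V(\mu,\mathcal A(\pi^*(\mu)))$. This proves the lower bound.

The first inequality in (1) follows from Lemma A.1. For the second, let $N^*$ attain $\mathcal H^*/2$, let $\omega$ attain $\rho$, and put $N=N^*+\rho\,\omega/s(\mu)^2$.

Suppose $\mu'\in\mathcal A_0(\pi^*(\mu))$ has $\|\mu'-\mu\|_N<1$. By Cauchy–Schwarz, every constraint value changes by less than $s(\mu)$, so $s(\mu')>0$. Lemma A.1 then gives $\mu'\in\mathcal A(\pi^*(\mu))$, contradicting the feasibility of $N^*$. Hence $\mathcal H_0\le2|N|$. ∎

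### A.2. Proofs of Lemma 3.3 and Proposition 3.4

**The design search.** Consider the convex set
$$\mathcal K_U=\{N\ge0:\ |N|\le U,\ \ \|\mu'-\hat\mu\|_N^2\ge1\text{ for all }\mu'\in\mathcal R(\pi)\}.$$
A query that violates $N\ge0$ or $|N|\le U$ is cut off directly. At any other query, the certifier either accepts or supplies a violated linear constraint. If it returns $\hat\mu$ itself, then $\mathcal K_U$ is empty and we abandon this budget.

After polynomially many queries of polynomial bit length, the ellipsoid method either reaches an accepted query or shows that $\mathcal K_U$ has volume below $(\eta U/(2D))^D$ (Grötschel et al., 1988, Theorem 3.2.1).

If $V(\hat\mu,\mathcal R(\pi))\le U/(1+\eta)$, then $\mathcal K_U$ contains a cube of side $\eta U/(2D)$. In that case the search succeeds. Irrational sample sizes in Algorithm 1 may be replaced by nearby larger integers.

**Correctness.** Given the past, $\nu_\ell\|\tilde\mu-\mu\|^2_{\bar N}$ is dominated by a $\chi^2_{2D}$ variable. Hence, for $y\ge0$,
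$$\mathbb P\big(\sqrt{\nu_\ell}\,\|\tilde\mu-\mu\|_{\bar N}\ge\sqrt{2D}+y\big)\le e^{-y^2/2}.\tag{4}$$
If $\pi$ is wrong and a design is accepted, then $\|\mu-\hat\mu\|_{\bar N}\ge1$. Outputting $\pi$ then requires $\|\tilde\mu-\mu\|_{\bar N}\ge1-3\eta$. By (4), this has probability at most $\delta p_\ell$, and these bounds sum to less than $\delta$. Almost sure termination follows from the bound on $\mathbb E\tau$ below.

**Good epochs.** Call epoch $\ell$ *good* if two conditions hold:

- each coordinate pair of $\hat\mu$ is within $2^{-\ell}$ of that of $\mu$;
- if Step 3 is run, then $\|\tilde\mu-\mu\|_{\bar N}\le\eta$.

By the tail of a two-dimensional Gaussian and (4), an epoch is bad with conditional probability at most $2p_\ell$. In a good epoch,
$$\|\hat\mu-\mu\|_N\le\eta\qquad\text{whenever }|N|\le\eta^24^\ell.\tag{5}$$
So if Step 3 is run in a good epoch, $\pi$ is correct and the algorithm stops.

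Let $N^*$ attain $V^*=V(\mu,\mathcal R(\pi^*(\mu)))$, and put $U^*=(1+\eta)V^*/(1-\eta)^2$. Suppose an epoch is good, $\pi$ is correct, and a budget $U\ge U^*$ is tried. Then (5) applies to $N^*$, so $N^*/(1-\eta)^2$ is feasible at $\hat\mu$ and the search succeeds. Every verification in a good epoch therefore has
$$|N|\le\bar U:=1/L+(1+\eta)U^*.$$

Put $H=1+\mathcal H_0+2|N^G|$, so that $\bar U+|N^G|\le H$. Let $\ell^*$ be the first epoch with $\eta^24^\ell\ge H$. In a good epoch $\ell\ge\ell^*$, apply (5) to a design attaining $\mathcal H_0/2$. This shows $\hat\mu\notin\mathcal A_0(\pi^*(\mu))$, so $\pi$ is correct. The search then succeeds and the algorithm stops.

**Expected cost.** Epoch $\ell$ always uses at most $W_\ell=C4^\ell(L+D\log(D/p_\ell))$ samples. Every sample belongs to one of three groups.

1. Step 1 of epochs up to $\ell^*$ costs $O(\eta^{-2}DH\log(DHL/\eta))$.
2. At most one verification occurs in a good epoch up to $\ell^*$. Since $\nu_\ell\le(1+C\eta)2L+C\xi_\ell^2/\eta^3$, it costs at most
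$$\nu_{\ell^*}(\bar U+|N^G|)+D\le(1+C\eta)(2V^*+2|N^G|)L+\mathrm{Rem}(H).$$
3. All other samples occur in a bad epoch or immediately after one. Their expected number is at most $\sum_\ell2p_\ell(W_\ell+W_{\ell+1})=O(D\log 2D)$.

Adding the three bounds proves Lemma 3.3. ∎

**Proof of Proposition 3.4.** Take $N^G=0$ and $\mathcal M=\mathcal S$. Rational convex quadratic programs can be solved exactly in polynomial time (Kozlov et al., 1979). Projecting onto each piece therefore gives a polynomial-time certifier for $\mathcal R=\mathcal A_0$.

For $\mathcal R=\mathcal A$, intersect each piece with
$$\{\beta'^\top\phi(\sigma(c),c)\le b\text{ for all }c\}$$
for each of the $K^M$ policies $\sigma$. Keep an intersection if the added inequalities can all hold strictly on it, which a linear program decides.

Points of positive slack are dense in each retained polyhedron, so it lies in $\mathcal A(\pi)$ by Lemma A.1. The retained polyhedra also cover every alternative in $\mathcal S$. Projecting onto them gives the required certifier. ∎

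### A.3. The Hard Instances

In all constructions, $b=0$, the design features are $e_1,\dots,e_D$, and the variances equal one. Call $\mu^0\in\mathcal S$ *$R$-isolated* if every $\mu'\in\mathcal S$ with $\|\mu'-\mu^0\|_2<R$ has the same best policy.

**Lemma A.2.** *An $R$-isolated instance has $\mathcal H^*\le2D/R^2$. It is easy if $R\ge C(D+L+\log(2+\mathcal H_0))$.*

*Proof.* The design $N_h=R^{-2}$ gives the first claim.

For the second, sample each point once, and output $\pi^*(\mu^0)$ if the observed vector is within $R/2$ of $\mu^0$. Otherwise run Proposition 3.4 at level $\delta/2$ with $\eta=1/10$.

Put $p=\exp(-(R/2-\sqrt{2D})^2/2)$. On any instance, the first stage errs with probability at most $p$. At $\mu^0$, the second stage is reached with probability at most $p$, and its expected cost is polynomial in $D$, $L$ and $\mathcal H_0$. The choice of $R$ makes $p\le\delta/2$ and the expected extra cost at most one. ∎

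The construction has one known answer, and it has a second answer nearby only if a formula is satisfiable. This idea comes from unique satisfiability (Blass & Gurevich, 1982). Grouping into blocks is standard in parameterized lower bounds (Chen et al., 2006).

**Labels.** Let $q=\lceil\log_3K\rceil$ and $d=4^q$. Take a 3SAT formula with $\kappa q$ clauses, and split it into $\kappa\ge2$ cyclically ordered blocks of $q$ clauses.

A *label* of a block selects one literal from each of its clauses. Divide the $3^q$ labels of each block into $3^{q-1}\le K-1$ triples. Two labels, possibly equal, *conflict* if together they select a variable and its negation.

Give the labels of each block distinct nonconstant rows $v_a$ of the normalized $d\times d$ Sylvester–Hadamard matrix. These vectors are orthonormal, have entries $\pm2^{-q}$, and are orthogonal to the all-ones vector $\mathbf 1$.

Assume $J=\lfloor(D-1)/(\kappa d)\rfloor\ge1$. In a vector $w\in\mathbb R^{D-1}$, reserve $J$ disjoint *copies*, each with one segment of length $d$ per block. Each copy has its own labels. Let $y_a(w)$ be the inner product of $v_a$ with the segment of label $a$.

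**Arms.** For scales $r,B>0$, represent an affine form $\lambda(w)=\lambda_0+u^\top w$ by the feature
$$\phi=\tfrac12\,(r\lambda_0/B,\ u).\tag{6}$$
At $\beta=(B,rw)$, its constraint value is $r\lambda(w)/2$. Every $\beta$ with a positive first coordinate is a positive multiple of such a vector. Feasibility is then decided by the sign of $\lambda(w)$.

**Covariates.** There are three types.

| Type | One covariate for each | First arm | Other arms |
|---|---|---|---|
| I | label $a$ | $y_a-\frac14$ | $\frac34-\sum_{a'\in T}y_{a'}$, for each triple $T$ of the next block in the same copy |
| II | ordered conflicting pair $(a,a')$ in one copy | $y_a-\frac14$ | $y_{a'}-\frac15$ |
| III | $h\in\{1,\dots,D\}$ | $-1$ | the design feature $e_h$ |

Pad each covariate to $K$ arms with the constant forms $1,2,\dots$. Given $R$, set
$$r=10\gamma,\qquad B=R+rK,\qquad\beta^0=(B,r\mathbf 1),\qquad\theta^0=-(8R/\gamma)\beta^0 .$$
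All features have norm at most one, so $\rho=D$. Also $M\le2D+D^2$.

**Lemma A.3.** *The instance $\mu^0=(\theta^0,\beta^0)$ belongs to $\mathcal S_\gamma$.*

*(a) If the formula is unsatisfiable, then $\mu^0$ is $R$-isolated.*

*(b) If it is satisfiable, then for each copy $j$ there is $\mu^j\in\mathcal S_\gamma$ with a different best policy. It differs from $\mu^0$ only in the $\beta$-coordinates of copy $j$, by $r/\sqrt d$ in each.*

*Proof.* At $\mu^0$ all $y_a$ vanish. No constraint value is zero. Each first arm has constraint value at most $-\gamma$, and this is at least $\gamma/4$ below that of every other arm at its covariate. Its objective value is therefore highest by at least $2R$. So $\mu^0\in\mathcal S_\gamma$, and its best policy picks the first arms.

(a) Let $\mu'\in\mathcal S$ be at distance less than $R$ from $\mu^0$ and have a different best policy. The first arms still have the highest objective values, so one of them is infeasible. The first coordinate of $\beta'$ is positive, so $\beta'$ defines a vector $w$.

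Call a label *active* if $y_a(w)>1/4$. Type III first arms are feasible, so some label is active. The type I covariate of an active label must have a feasible arm. Hence some triple in the next block sums to more than $3/4$, and that block has an active label.

Going around the cycle, every block of this copy has an active label. The type II covariates forbid conflicts between active labels. The selected literals therefore satisfy the formula, a contradiction.

(b) In each block, choose a label whose literals are true under a fixed satisfying assignment. Add its vector $v_a$ to the corresponding segment of $w=\mathbf 1$ in copy $j$. Then $y_a=1$ for the chosen labels of that copy, and $y_a=0$ for all other labels.

Each covariate has a form with value at most $-1/5$, which gives slack $\gamma$. No form vanishes, and all coordinates of $w$ stay positive. Wherever the first arm is feasible, it is best. Wherever it is infeasible, exactly one other arm is feasible, and this happens at the type I covariates of the chosen labels. ∎

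The reductions below simulate the learner at $\mu^0$, which does not depend on knowing a satisfying assignment. The Gaussian digits that the learner reads can be generated with polynomial overhead and negligible total variation error.

### A.4. Proof of Theorem 3.5

Choose a rational $\zeta\in(0,\eta/4]$ such that $1-\delta-2\zeta>\delta$ and
$$kl(1-\delta-2\zeta,\delta)\ge(1-\eta/4)\,kl(1-\delta,\delta).$$

**Construction.** Given $m$ clauses, use Appendix A.3 with $K=2$, $\kappa=m$ and $D=4m+2$. There is one copy and one spare coordinate $z$ of $w$. In every form, replace $y_a$ by
$$y_a+\Lambda(z-2),\qquad\Lambda=\lceil2D/\zeta\rceil.$$
Build features by (6), now with $r=D^{-a}$ and $B=R+3\Lambda$. Keep $\beta^0=(B,r\mathbf 1)$.

At $\beta^0$, all modified $y_a$ equal $-\Lambda$. The first arms are feasible, and their constraint values are smallest by at least $r/40$. Put $\theta^0=-\Theta\beta^0$, where $\Theta\ge80R\max\|\phi\|_2/r$. Then the first arms keep the highest objective values at distances less than $R$.

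The proof of Lemma A.3(a) applies unchanged to the modified $y_a$. If the formula is satisfiable, the construction in part (b), together with $z=2$, gives an alternative in $\mathcal S$. Its coordinates differ from those of $\mu^0$ by at most $r$.

**The value of $\mathcal H_0$.** For $R\ge D/\zeta$, we claim that
$$r^{-2}\le\mathcal H_0(\mu^0)\le2(1+2\zeta)r^{-2}.\tag{7}$$
Increasing $z$ by $5/4$ makes a first arm infeasible, which gives the lower bound.

For the upper bound, put weight $(1+\zeta)/r^2$ on the coordinate $z$ and weight $\zeta/(Dr^2)$ on each other coordinate. The squared distance to infeasibility of a type I or II first arm is at least
$$\frac{\Lambda^2}{\Lambda^2/(1+\zeta)+2D/\zeta}\ge1 .$$
All other pieces are at Euclidean distance at least $R$, hence at weighted distance at least one. This proves (7).

By Lemma A.2, a polynomially large $R$ makes $\mu^0$ easy whenever the formula is unsatisfiable.

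**Reduction.** Put $T=2r^{-2}kl(\delta,1-\delta)$ and choose an integer $t\in[T/\zeta,2T/\zeta]$. At $\mu^0$, let
$$p=\mathbb P(\tau\le t,\text{ output }\pi^*(\mu^0)),\qquad \bar\tau=\mathbb E[\tau\wedge t].$$
Suppose the conclusion of the theorem fails for all large $D$.

- If the formula is unsatisfiable, then (7) gives $\mathbb E\tau\le(1-\eta/2)T$. Hence $\bar\tau\le(1-\eta/2)T$, and Markov's inequality gives $p\ge1-\delta-\zeta$.
- If it is satisfiable, then (3) shows that either $p<1-\delta-2\zeta$ or $\bar\tau\ge(1-\eta/4)T$.

Since $t/T$ is bounded, a constant number of truncated simulations distinguishes these cases. This puts 3SAT in $\mathsf{BPP}$.

For the last statement, take $r=2^{-\lceil\epsilon D\rceil}$ instead. The simulations then take time $2^{O(\epsilon m)}\mathrm{poly}(m)$, which contradicts randomized ETH for small $\epsilon$. ∎

### A.5. Proofs of Lemma 4.1 and Theorem 4.2

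Write $\bar N=N+N^G$. A returned point lies in a piece and has positive slack, so it belongs to $\mathcal A(\pi)$ by Lemma A.1. Its $N$-distance from $\hat\mu$ is at most its $\bar N$-distance, which is below one.

**Depth.** Let $P'$ be a nonempty child of $P$, created from the pair $(x,c)$. Since $\mu_P$ is a projection onto the convex set $P\supseteq P'$,
$$\|\mu_{P'}-\hat\mu\|_{\bar N}^2\ge\|\mu_P-\hat\mu\|_{\bar N}^2+\|\mu_{P'}-\mu_P\|_{\bar N}^2 .$$
The constraint value of $(x,c)$ is at least $b$ at $\mu_P$ and at most $b-\gamma$ at $\mu_{P'}$. By Cauchy–Schwarz and (2),
$$\gamma^2\le k\gamma^2\,\|\mu_{P'}-\mu_P\|^2_{\bar N}.$$
The minimum therefore increases by at least $1/k$ at each level, and every node at depth $k$ is discarded. Each of the $KM$ trees has at most $2K^k$ nodes. No covariate is used twice along a path, which bounds the number of constraints.

**Acceptance.** Suppose the algorithm accepts, and let $\mu'\in\mathcal S_\gamma$ have $\pi^*(\mu')\ne\pi$. Then $\mu'$ lies in a piece. Since $s(\mu')\ge\gamma$, every branching node that contains $\mu'$ has a child that contains it. So $\mu'$ lies in a discarded polyhedron, and $\|\mu'-\hat\mu\|_{\bar N}\ge1$. This proves Lemma 4.1.

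Theorem 4.2 now follows from Lemma 3.3, (1) and (2). ∎

### A.6. Proof of Theorem 5.1

**Satisfiable formulas prevent early stopping.** Use the instance of Appendix A.3 with a satisfiable formula. Suppose $\mathbb P_{\mu^0}(\tau\le t)\ge1/2$. Then $p\ge0.4$ in (3). For $\delta\le1/10$,
$$kl(0.4,\delta)\ge0.4L-0.68\ge L/10.$$
Some copy $j$ receives at most $t/J$ samples in expectation up to time $\tau\wedge t$. Applying (3) to $\mu^j$ gives
$$\frac tJ\cdot\frac{r^2}{2d}\ge\frac L{10}.\tag{8}$$
We have $dJ\ge D/(2\kappa)$ and $r=10\gamma$. Hence
$$\mathbb P_{\mu^0}(\tau\le t)<\frac12\qquad\text{for all }t<t_0:=\frac{DL}{25000\,\kappa\gamma^2}.\tag{9}$$

**Reduction.** Fix an integer $C_1\ge2$ with $3^{4/C_1}<2^{\epsilon_0}$. Given $m$ clauses, let $D$ be the least even integer with $C_1k(D)q\ge m$. Put $\kappa=C_1k(D)$, and repeat clauses until there are $\kappa q$ of them.

For large $m$, admissibility gives $k(D)\le4k(D-2)<4m/(C_1q)$. Consequently,
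$$K^{k}\le3^{4m/C_1},\qquad D=2^{o(m)},\qquad\kappa d=o(D).$$
Take $R$ to be a sufficiently large polynomial in $D$. If the formula is unsatisfiable, then $\mathcal H^*\le1$, so (1) gives $\mathcal H_0\le1+2D/\gamma^2$. The instance is then easy by Lemma A.2.

Set $c_0=1/(200000\,C_1)$, and suppose the conclusion fails for all large $D$. Choose an integer $t\in[t_0/2,t_0)$. For unsatisfiable formulas we have $\mathbb E\tau<t_0/8$, so $\mathbb P(\tau\le t)\ge3/4$.

By (9), a constant number of simulations of length $t$ decides satisfiability. They take time $K^k\,\mathrm{poly}(D)\le3^{4m/C_1}2^{o(m)}$, contradicting randomized ETH.

**Two arms with separate regressions.** It suffices to establish the analogue of Lemma A.3 in this model. Here $q=1$ and $d=4$. Put
$$r=24\gamma,\qquad \bar\alpha=3+2R/r,\qquad B=100(R+r)(\bar\alpha+2).$$
Write the constraint parameters of the two arms as
$$\beta_1=(-2B,-B,\,rw_1),\qquad\beta_2=(-B,-2B,\,rw_2).$$
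Each $w_i$ holds $J=\lfloor(D/2-2)/(4\kappa)\rfloor$ copies. The base instance has $rw_1=-2B\mathbf 1$, $rw_2=-B\mathbf 1$ and $\theta^0=-(2R/\gamma)\beta^0$.

Given $(\alpha_1,\alpha_2,u)$, let $z\in\mathbb R^2$ solve $2z_1+z_2=-\alpha_1$ and $z_1+2z_2=-\alpha_2$. Then $\|z\|_2\le\|\alpha\|_2$. The covariate $c=\frac13(rz/B,u)$ gives arm $i$ the constraint value $\frac r3(\alpha_i+u^\top w_i)$.

Write $y_a=y_a(w_1)$ and $\bar y_a=y_a(w_2)$. Use the following covariates, whose two forms always share the same $u$.

| Type | One covariate for each | Arm 1 | Arm 2 |
|---|---|---|---|
| 1 | label $a$ | $y_a-\frac18$ | $\bar y_a+\frac12$ |
| 2 | label $a$ | $\frac78-y_a$ | $-\frac14-\bar y_a$ |
| 3 | label $a$, with sums over the next block | $y_a-\sum y_{a'}-\frac14$ | $\bar y_a-\sum\bar y_{a'}+\bar\alpha$ |
| 4 | conflicting pair in one copy | $y_a+y_{a'}-\frac32$ | $\bar y_a+\bar y_{a'}+\bar\alpha$ |

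Add the unit vectors as design covariates. All covariates have norm at most one, so $\rho=D$, and $M\le3D^2$. The base instance lies in $\mathcal S_\gamma$.

Let $\mu'\in\mathcal S$ be at distance less than $R$ from the base instance. Then:

- the objective ranking at each covariate is unchanged;
- each constant in the table is perturbed by at most $0.01$;
- both arms stay feasible at design covariates;
- arm 2 stays infeasible in types 3 and 4, so arm 1 is feasible there.

Call $a$ *active* if arm 1 of its type 1 covariate is infeasible. This holds whenever $y_a>0.135$. If $a$ is active, then $\bar y_a<-0.49$, so arm 2 of its type 2 covariate is infeasible. Infeasibility of that arm in turn forces $y_a>0.865$, and hence forces $a$ to be active.

A change of best policy therefore yields an active label, and every active label has $y_a>0.865$. Type 3 then gives $\sum y_{a'}>0.605$, so the next block has an active label. Type 4 forbids conflicting active labels. Thus an unsatisfiable formula makes the base instance $R$-isolated.

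For a satisfiable formula, add the chosen vectors $v_a$ to copy $j$ of $w_1$, and subtract them from copy $j$ of $w_2$. Then $y_a\in\{0,1\}$ and $\bar y_a=-y_a$. In each row of the table, one form is at most $-1/8$ and the other is positive. This gives an instance $\mu^j\in\mathcal S_\gamma$ with a different best policy.

Inequality (8) now holds with $d=4$, $r=24\gamma$ and $J\ge D/(32\kappa)$. It again yields (9), and the reduction is unchanged. ∎
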